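\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}

\title{A Short Proof of Safe Passage through a Curve Virtual Tube When the Leading Robot Is Never Pushed Back}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curve virtual tube is an obstacle-free corridor that guides a robotic swarm. Quan, Gao and Bai proposed a saturated distributed controller for such a tube. Their main theorem states that every robot arrives in finite time without touching another robot or the tube boundary. This paper gives a short proof. The elapsed time, the barrier energy and the remaining distance of the leading robot are combined into one function, which is nonincreasing between arrivals because $z+1/z\geq2$. Safety and an explicit bound on the passing time both follow, with no line integral Lyapunov function and no invariant set theorem. Besides the original assumptions, the proof needs three properties on which the original argument also relies: the leading robot is not pushed back by its neighbors, no robot retreats to the entrance, and the tube keeping term comes from a true barrier that never pushes backward. As in that argument, the small parameters of the controller are chosen after the initial positions. Examples show that neither the first property nor this order of choice can be dropped.
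\end{abstract}

\begin{IEEEkeywords}
Robotic swarm, virtual tube, barrier function, saturation, finite-time arrival.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{warms} of robots often have to cross a cluttered region through a corridor. A virtual tube describes such a corridor in advance, so that each robot only has to advance, avoid its neighbors and stay away from the walls. The artificial potential field method \cite{Khatib} assigns one control term to each task. The analysis must then show that the terms can neither cancel into a deadlock nor force a collision.

This approach was developed for a straight tube in \cite{Straight} and for a curve tube by Quan, Gao and Bai \cite{QGB}, whose Theorem 1 is the subject of this paper. Their proof has three parts. First, a \emph{line integral Lyapunov function} is constructed for the saturated forward term, and its growth is estimated. Second, it is added to the barrier functions, and safety is deduced by contradiction. Third, the \emph{invariant set theorem} reduces arrival to a study of equilibria, which are excluded by looking at the leading robot. The same scheme is used for quadrangle tubes \cite{Quadrangle}, density regulation \cite{Flow} and cooperative transport \cite{Transport}. In \cite{Trapezoid}, a linear potential replaces the line integral, but the tube is a trapezoid and the controller is different. We know of no other proof for the controller of \cite{QGB}.

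The proof below needs no potential for the forward term. It rests on a dichotomy. If the command of the leading robot is only mildly saturated, that robot advances at a definite rate. If it is heavily saturated, the barrier energy falls quickly. A weighted sum of the energy and the leader's remaining distance therefore decreases in both cases. The observation that the leader is never pushed backward is taken from \cite[Appendix C]{QGB}, where it is applied at equilibria only. Replacing an invariance argument by an auxiliary term in a Lyapunov function is also an established idea \cite{MN,MM}. What is added here is the balance between the two effects of saturation.

The contributions are the following.
\begin{enumerate}
\item[(i)] Safety and finite-time arrival are derived from one differential inequality, for any number of robots, any positive gains and any individual speed limits. The hypotheses are Assumptions 1--4 of \cite{QGB} and three properties that its proof also uses. These concern the leader's neighbors, the entrance and the tube barrier, and are stated as Assumptions 5--7.
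\item[(ii)] Under these hypotheses, the passing time and the ``sufficiently small'' parameters receive explicit bounds in terms of the initial positions.
\item[(iii)] The theorem is not claimed under Assumptions 1--4 alone, and the reasons are given. The inequality used for the leader in \cite{QGB} can fail in a U-shaped tube, where a deadlock is then possible. Moreover, the panel formula proposed there for the tube barrier is undefined at some safe points of a bend.
\end{enumerate}

Section II describes the models and assumptions, and Section III collects elementary facts. Section IV presents the controller, the key inequality and the theorem. Section V contains examples, on which the proof does not depend. Section VI concludes.

\section{Problem Formulation}

\subsection{Robot Model}

There are $M$ robots with positions $\mathbf p_i\in\mathbb R^2$ and speed limits $v_{\text m,i}>0$. The smallest and largest limits are $v_{\min}$ and $v_{\max}$. Given an unsaturated command $\mathbf u_i$, the $i$th robot moves by
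\begin{equation}
\dot{\mathbf p}_i=\text{sat}(\mathbf u_i,v_{\text m,i})\triangleq\kappa_i\mathbf u_i,\quad
\kappa_i=\frac{v_{\text m,i}}{\max\{v_{\text m,i},\|\mathbf u_i\|\}}. \label{model}
\end{equation}
Thus $0<\kappa_i\leq1$ and $\|\dot{\mathbf p}_i\|\leq v_{\text m,i}$.

\subsection{Curve Virtual Tube Model}

A simple planar \emph{generating curve} $\mathcal V$ ends at a point $\mathbf p_{\text f}$. It may have a starting point or extend backward without end. Each $\mathbf p\in\mathcal V$ carries a \emph{cross section} $\mathcal C(\mathbf p)$, which is a line segment along the normal at $\mathbf p$. The tube $\mathcal T_{\mathcal V}$ is the union of these segments, and the \emph{tube boundary} $\partial\mathcal T_{\mathcal V}$ consists of the two curves traced by their endpoints. Both sets are taken to be closed. The last cross section is the \emph{finishing line}, and the first, if there is one, is the \emph{entrance}.

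For $\mathbf x\in\mathcal C(\mathbf p)$, let $\mathbf t_{\text c}(\mathbf x)$ be the forward unit tangent of $\mathcal V$ at $\mathbf p$, and let $-l(\mathbf x)$ be the arc length from $\mathbf p$ to $\mathbf p_{\text f}$.

\textbf{Assumption 1}. Each point of the tube lies on exactly one cross section, and the tube is smooth. In particular, as in \cite[Eq.~(7)]{QGB},
\begin{equation}
\nabla l=\eta\,\mathbf t_{\text c},\qquad 0<\eta_{\min}\leq\eta\leq\eta_{\max}<\infty, \label{gradl}
\end{equation}
where $\mathbf t_{\text c}$ and the scaling factor $\eta$ are continuous.

\subsection{Two Areas around a Robot}

The \emph{safety area} $\mathcal S_i$ and the \emph{avoidance area} are the closed discs about $\mathbf p_i$ of radii $r_{\text s}$ and $r_{\text a}$, where $0<r_{\text s}<r_{\text a}$. Two robots are \emph{neighbors} if their distance is at most $r_{\text a}+r_{\text s}$. Put
\begin{equation*}
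d(\mathbf x)=\text{dist}(\mathbf x,\partial\mathcal T_{\mathcal V}),\quad
\mathcal F=\{\mathbf x\in\mathcal T_{\mathcal V}:d(\mathbf x)>r_{\text s}\}.
\end{equation*}
A set of robots is \emph{safe} if their positions lie in $\mathcal F$ and their mutual distances exceed $2r_{\text s}$. For robots in the tube, this means $\mathcal S_i\cap\partial\mathcal T_{\mathcal V}=\varnothing$ and $\mathcal S_i\cap\mathcal S_j=\varnothing$ for $i\neq j$.

\subsection{Problem Formulation}

The next three assumptions are those of \cite{QGB}.

\textbf{Assumption 2}. Initially, each $\mathcal S_i$ lies in the tube, clear of its boundary, and $l(\mathbf p_i)<0$.

\textbf{Assumption 3}. Initially, the safety areas are pairwise disjoint.

\textbf{Assumption 4}. A tolerance $\epsilon_0>0$ is given. A robot \emph{arrives} at the first time when
\begin{equation}
l(\mathbf p_i)\geq-\epsilon_0. \label{arrive}
\end{equation}
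It is then removed from the tube and acts on no other robot.

A robot that has not arrived is \emph{active}. A \emph{leader} is an active robot with the largest value of $l$. The \emph{passing through problem} is to make all robots arrive while keeping the active robots safe.

The proof in \cite{QGB} also uses the following two properties.

\textbf{Assumption 5}. If $\mathbf x,\mathbf y\in\mathcal F$, $\|\mathbf x-\mathbf y\|\leq r_{\text a}+r_{\text s}$ and $l(\mathbf y)\leq l(\mathbf x)$, then
\begin{equation}
\mathbf t_{\text c}^{\text T}(\mathbf x)(\mathbf x-\mathbf y)\geq0. \label{order}
\end{equation}

\textbf{Assumption 6}. No robot is driven back to the entrance.

\textbf{Remark 1}. Inequality \eqref{order} will be needed only when $\mathbf x$ is the position of a leader and $\mathbf y$ that of an active neighbor. In this form it is asserted in step (iii) of \cite[Appendix C]{QGB}. Assumption 6 is implicit there, since the controller is undefined behind the entrance. It is automatic if the tube extends backward without end.

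Although the main proof does not use it, the next proposition gives a simple way to check Assumption 5.

\textbf{Proposition 1}. Under Assumption 1, suppose that $l(\mathbf y)\leq l(\mathbf x)$ and that the segment from $\mathbf y$ to $\mathbf x$ lies in the tube. Then \eqref{order} holds.

\textit{Proof}. Let $h(\tau)=l(\mathbf y+\tau(\mathbf x-\mathbf y))$. If \eqref{order} fails, then $h'(1)<0$, so $h(\tau)>h(1)\geq h(0)$ for some $\tau\in(0,1)$. Hence $h(\tau')=h(1)$ for some $\tau'\in[0,\tau)$. The level sets of $l$ are line segments, so $h$ is constant on $[\tau',1]$. This contradicts $h(\tau)>h(1)$. $\square$

\section{Preliminaries}

\subsection{Two Facts from Analysis}

A locally Lipschitz function $h(t)$ is differentiable almost everywhere and is the integral of its derivative. If $h\leq\varphi$, with equality at an interior time $t$ at which both are differentiable, then
\begin{equation}
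\dot h(t)=\dot\varphi(t), \label{touch}
\end{equation}
because $\varphi-h$ has a minimum at $t$. This is the familiar rule for differentiating a pointwise minimum.

We also use Peano's theorem: a continuous vector field on an open subset of $\mathbb R^n$ has a local solution through every point \cite[Ch.~II]{Hartman}. Uniqueness is not needed, as the results hold for every solution.

\subsection{Two Smooth Functions}

The controller of \cite{QGB} contains two $C^1$ functions. The first is
\begin{equation*}
\sigma_{\text m}(r)=1-3w^2+2w^3,
\end{equation*}
where $w$ is $(r-2r_{\text s})/(r_{\text a}-r_{\text s})$ clipped to $[0,1]$. It decreases from $1$ at $r=2r_{\text s}$ to $0$ at $r=r_{\text a}+r_{\text s}$. For $0<\epsilon_{\text s}\leq1$, the second is
\begin{equation*}
s(x)=\begin{cases}
x & 0\leq x\leq x_1\\
1-\epsilon_{\text s}+\sqrt{\epsilon_{\text s}^2-(x-x_2)^2} & x_1\leq x\leq x_2\\
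1 & x_2\leq x
\end{cases}
\end{equation*}
with $x_2=1+(\sqrt2-1)\epsilon_{\text s}$ and $x_1=x_2-\epsilon_{\text s}/\sqrt2<1$. It satisfies
\begin{equation}
0\leq s'\leq1,\qquad s\leq1,\qquad s(1)\geq1-\epsilon_{\text s}. \label{sprop}
\end{equation}

\section{Passing through a Curve Virtual Tube}

\subsection{Barrier Function for Avoiding Conflict}

For $k_2,\epsilon_{\text m}>0$, the barrier between two robots at distance $r>0$ is
\begin{equation*}
V_{\text m}(r)=\frac{k_2\sigma_{\text m}(r)}{g(r)},\quad
g(r)=(1+\epsilon_{\text m})r-2r_{\text s}\,s\Big(\frac r{2r_{\text s}}\Big).
\end{equation*}
Here $g(0)=0$, and $g'\geq\epsilon_{\text m}$ by \eqref{sprop}. So $V_{\text m}$ is $C^1$, nonnegative and nonincreasing, and it vanishes for $r\geq r_{\text a}+r_{\text s}$. The other two parts of \eqref{sprop} give
\begin{align}
V_{\text m}(r)&\leq\frac{k_2}{r-2r_{\text s}}\quad(r>2r_{\text s}), \label{upper}\\
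V_{\text m}(2r_{\text s})&\geq\frac{k_2}{2r_{\text s}(\epsilon_{\text m}+\epsilon_{\text s})}. \label{contact}
\end{align}

\subsection{Barrier Function for Keeping within the Tube}

Write $V_{\text t}(\mathbf p_i)$ for the sum of the left and right tube barriers, which is $V_{\text{tl},i}+V_{\text{tr},i}$ in \cite{QGB}. It does not depend on $\epsilon_{\text m}$ or $\epsilon_{\text s}$. For each $\mathbf x\in\mathcal F$, fix a nearest point $\mathbf q(\mathbf x)\in\partial\mathcal T_{\mathcal V}$.

\textbf{Assumption 7}. On $\mathcal F$, the function $V_{\text t}$ is $C^1$ and nonnegative, and
\begin{equation}
-\mathbf t_{\text c}^{\text T}\nabla V_{\text t}\geq0. \label{direction}
\end{equation}
It is also a barrier in one of two senses. As $d(\mathbf x)\to r_{\text s}$ within bounded subsets of $\mathcal F$,
\begin{enumerate}
\item[(a)] $V_{\text t}(\mathbf x)\to+\infty$, or
\item[(b)] $-(\mathbf x-\mathbf q(\mathbf x))^{\text T}\nabla V_{\text t}(\mathbf x)\to+\infty$.
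\end{enumerate}

\textbf{Remark 2}. Inequality \eqref{direction} follows from the design constraints imposed in \cite[Section IV-C]{QGB}. The analysis there also takes $V_{\text t}$ to be differentiable and positive, and its Appendix B treats it as a barrier of type (a). Type (b) is included because logarithmic panel potentials can stay bounded while their force diverges; see Section V-A.

\subsection{Swarm Controller}

For an active robot, the controller of \cite{QGB} is \eqref{model} with
\begin{equation}
\mathbf u_i=\mathbf f_i+\sum_{j\neq i}b_{ij}(\mathbf p_i-\mathbf p_j)-\nabla V_{\text t}(\mathbf p_i). \label{control}
\end{equation}
The sum runs over active robots, and
\begin{equation*}
b_{ij}=-V_{\text m}'(r_{ij})/r_{ij}\geq0,\qquad r_{ij}=\|\mathbf p_i-\mathbf p_j\|.
\end{equation*}
Only neighbors contribute. With $k_1>0$ and all functions evaluated at $\mathbf p_i$, the line approaching term is
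\begin{equation}
\mathbf f_i=-\text{sat}(k_1l\eta\,\mathbf t_{\text c},v_{\text m,i})=\min\{k_1|l|\eta,v_{\text m,i}\}\,\mathbf t_{\text c}. \label{forward}
\end{equation}

\subsection{Stability Analysis}

Call a solution \emph{admissible} on $[0,t^*)$ if, at each time in this interval, the set of active robots is nonempty and safe. With indices running over the active robots, define the barrier energy and the leader's remaining distance by
\begin{equation*}
U=\sum_{i<j}V_{\text m}(r_{ij})+\sum_iV_{\text t}(\mathbf p_i),\qquad D=\min_i|l(\mathbf p_i)|.
\end{equation*}
The whole proof is based on the function
\begin{equation}
E=t+\frac US+\mu D, \label{E}
\end{equation}
whose constants are
\begin{gather*}
S=2\sum_{i=1}^Mv_{\text m,i}^2,\qquad\mu=\frac S{c\,v_{\min}^2},\\
c=\eta_{\min}\min\{k_1\epsilon_0\eta_{\min},v_{\min}\}.
\end{gather*}

Consider an admissible solution between two arrivals. There $U$ is $C^1$ and $D$ is Lipschitz. Fix a time at which $D$ is differentiable, and let the $n$th robot be a leader at that time.

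\emph{The leader advances}. By \eqref{order} and \eqref{direction}, the last two terms of $\mathbf u_n$ have nonnegative components along $\mathbf t_{\text c}(\mathbf p_n)$. Since $|l(\mathbf p_n)|>\epsilon_0$, equations \eqref{touch}, \eqref{gradl} and \eqref{forward} give
\begin{equation}
\dot D=-\eta\kappa_n\mathbf t_{\text c}^{\text T}\mathbf u_n\leq-\eta\kappa_n\|\mathbf f_n\|\leq-c\kappa_n. \label{dD}
\end{equation}

\emph{Saturation dissipates energy}. Every active robot satisfies
\begin{equation*}
\mathbf f_i^{\text T}\dot{\mathbf p}_i\leq v_{\text m,i}^2,\qquad
\mathbf u_i^{\text T}\dot{\mathbf p}_i=\kappa_i\|\mathbf u_i\|^2\geq v_{\text m,i}^2\Big(\frac1{\kappa_i}-1\Big).
\end{equation*}
The last inequality is trivial if $\kappa_i=1$, and otherwise follows from $\|\mathbf u_i\|=v_{\text m,i}/\kappa_i$. By \eqref{control}, $\nabla_{\mathbf p_i}U=\mathbf f_i-\mathbf u_i$. Hence
\begin{equation}
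\dot U\leq\sum_iv_{\text m,i}^2\Big(2-\frac1{\kappa_i}\Big)\leq S-\frac{v_{\min}^2}{\kappa_n}. \label{dU}
\end{equation}

With $z=S\kappa_n/v_{\min}^2>0$, the estimates \eqref{dD} and \eqref{dU} combine to give
\begin{equation}
\boxed{\ \dot E\leq2-\frac1z-z\leq0.\ } \label{dE}
\end{equation}
Thus $E$ is nonincreasing between arrivals.

To account for the arrivals, put $\beta=1+\mu\eta_{\max}v_{\max}$ and, with indices now running over all robots,
\begin{align}
D_0&=\max_i|l(\mathbf p_i(0))|,\notag\\
U_0&=\sum_{i<j}\frac{k_2}{r_{ij}(0)-2r_{\text s}}+\sum_iV_{\text t}(\mathbf p_i(0)),\notag\\
t_1&=\beta^{M-1}\Big(\frac{U_0}S+M\mu D_0\Big). \label{t1}
\end{align}
None of these constants depends on $\epsilon_{\text m}$ or $\epsilon_{\text s}$.

\textbf{Lemma 1}. Under Assumptions 1--7, every admissible solution satisfies $E\leq t_1$. In particular, $t\leq t_1$ and $U\leq St_1$ along it.

\emph{Proof}. See Appendix A. $\square$

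The bound on $t$ yields arrival, and the bound on $U$ yields safety.

\textbf{Theorem 1}. Under Assumptions 1--7, let the active robots follow \eqref{model} and \eqref{control}, and let $t_1$ be given by \eqref{t1}. Choose any $\epsilon_{\text m}>0$ and $0<\epsilon_{\text s}\leq1$ with
\begin{equation}
\epsilon_{\text m}+\epsilon_{\text s}<\frac{k_2}{2r_{\text s}St_1}. \label{small}
\end{equation}
Then every solution continues until all robots have arrived in the sense of \eqref{arrive}, and this happens no later than $t_1$. For all $t\geq0$, the robots not yet removed satisfy $\mathcal S_i(t)\cap\partial\mathcal T_{\mathcal V}=\varnothing$ and $\mathcal S_i(t)\cap\mathcal S_j(t)=\varnothing$, $i\neq j$.

\emph{Proof}. See Appendix B. $\square$

\textbf{Remark 3}. In \cite{QGB}, a removed robot goes on under $\mathbf f_i$ alone. Then $l(\mathbf p_i)$ cannot decrease while it is negative, so \eqref{arrive} persists. The hypothesis in \cite{QGB} that the tube is wide enough for one robot needs no separate use here. The value of $t_1$ is conservative. For a tube of finite length $\Lambda$, Appendix A allows the choice $t_1=U_0/S+M\mu\Lambda$.

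\textbf{Remark 4}. The proof uses only an upper bound on $\|\mathbf f_i\|$ and a lower bound on its forward component. This matters on a circular bend. There the saturated field $v_{\text m,i}\mathbf t_{\text c}$ has nonzero circulation around an annular sector, so it is not the gradient of any function of position.

\section{Examples}

\subsection{Tube Barriers}

Let the tube have constant half-width $r_{\text t}>r_{\text s}$, and suppose that $d=r_{\text t}-|\lambda|$, where $\lambda$ is the signed offset from $\mathcal V$. Then
\begin{equation}
V_{\text t}=\frac1{(r_{\text t}-r_{\text s})^2-\lambda^2} \label{simple}
\end{equation}
satisfies Assumption 7 with type (a), and equality holds in \eqref{direction}.

The barriers in \cite{QGB} are instead sums of logarithmic potentials of \emph{panels}, which are segments tangent to the walls. The sums run over a continuum, and we read them as integrals. Take a straight tube of constant width greater than $2r_{\text s}$, with walls continued in both directions and panels of constant extent $[g_1,g_2]$, where $g_1<0<g_2$. Up to a positive gain, a wall at distance $h$ contributes
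\begin{equation*}
-\int_{-r_{\text a}}^{r_{\text a}}\!\int_{g_1}^{g_2}\ln(\rho-r_{\text s})\,\text db\,\text da,\quad\rho=\sqrt{h^2+(a+b)^2}.
\end{equation*}
This depends on $h$ alone, so \eqref{direction} holds. It is bounded on $\mathcal F$, so adding a constant makes it nonnegative without changing the controller. Its negative derivative is the integral of $h/(\rho(\rho-r_{\text s}))$. At $h=r_{\text s}$ this integrand is of order $(a+b)^{-2}$ near $a+b=0$, so the integral diverges as $h\to r_{\text s}$ by Fatou's lemma. Thus Assumption 7 holds with type (b).

For a general tube, Assumption 7 cannot be derived from the panel formula. Let the inner wall of a bend be a circular arc of radius $R$, and fix one of its panels. A point at radius $R+r_{\text s}+\delta$, at a small angle $\theta\neq0$ from the point of tangency, has distance $(R+r_{\text s}+\delta)\cos\theta-R$ from this panel. For small $\delta>0$ this is less than $r_{\text s}$, so the logarithm is undefined at a point of $\mathcal F$. Assumption 7 must therefore be treated as a requirement on the design. We do not claim that every tube admits such a barrier.

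\subsection{A Deadlock without Assumption 5}

Let $\mathcal V$ run to the right along $y=-3$ for $x\leq10$, make a smooth convex U-turn of curvature less than $1/2$, and return along $y=3$ to $x=-20$. Use the barrier \eqref{simple} with
\begin{gather*}
r_{\text t}=2,\quad r_{\text s}=1,\quad r_{\text a}=9,\quad k_2=10^5,\\
k_1=\epsilon_0=v_{\text m,1}=v_{\text m,2}=1,
\end{gather*}
and any $\epsilon_{\text m},\epsilon_{\text s}\in(0,1]$. Start two robots at $\mathbf p_1=(3,3)$ and $\mathbf p_2=-\mathbf p_1$. All assumptions other than Assumption 5 hold.

While $\mathbf p_1=(x,y)$ lies in the rectangle $[1,5]\times(2,4)$, the closed loop is locally Lipschitz and preserves the symmetry $\mathbf p_2=-\mathbf p_1$. The first component of $\mathbf u_1$ is then $-1+2b_{12}x$. At $x=5$ it equals $-1$, since $r_{12}>10$. At $x=1$ we have $4<r_{12}<8.25$, so that $\sigma_{\text m}>0.1$, $g<15$ and $g'\geq1$. Therefore
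\begin{equation*}
b_{12}\geq\frac{k_2\sigma_{\text m}g'}{r_{12}\,g^2}>1,
\end{equation*}
and the first component is positive. Near $y=2$ and $y=4$, the unbounded tube keeping term directs the robot inward. Hence $\mathbf p_1$ never leaves the rectangle, and neither robot arrives.

\subsection{Dependence on the Initial Positions}

Condition \eqref{small} depends on the initial positions through $U_0$ and $D_0$. The parameters in \cite[Appendix B]{QGB} are likewise chosen with the initial positions fixed. This order cannot be reversed.

Fix $\epsilon_{\text m}$ and $\epsilon_{\text s}$, and take a straight tube with the barrier \eqref{simple}. Place three robots on its axis, far from the finishing line, at equal spacing $2r_{\text s}+\delta$. Let the front robot have a lower speed limit than the middle one. At $\delta=0$, the repulsions on the middle robot cancel. It moves at full speed, and the front gap shrinks at a positive rate. The closed loop is continuous near this configuration, so the rate has a positive lower bound in a neighborhood of it. Hence a conflict occurs for every sufficiently small $\delta>0$.

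\section{Conclusion}

Under Assumptions 1--7, the passing through theorem of \cite{QGB} follows from the single inequality \eqref{dE}. The leader's progress is at least proportional to its saturation factor, while the energy it dissipates grows like the reciprocal of that factor. Their weighted sum bounds both the passing time and the barrier energy. The construction of barriers that satisfy Assumption 7 in more general tubes is a separate design question.

\appendices

\section{Proof of Lemma 1}

By \eqref{upper}, $E(0)\leq U_0/S+\mu D_0$. By \eqref{dE}, $E$ can increase only at an arrival time $\tau$. There $U$ loses some nonnegative terms. By \eqref{gradl} and the speed limits, the new value of $D$ is at most $D_0+\eta_{\max}v_{\max}\tau$. Since $\tau\leq E(\tau^-)$,
\begin{equation*}
E(\tau^+)\leq E(\tau^-)+\mu D(\tau^+)\leq\beta E(\tau^-)+\mu D_0.
\end{equation*}
After $m$ such times, induction gives
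\begin{equation*}
E\leq\beta^m\big(U_0/S+(m+1)\mu D_0\big).
\end{equation*}
As some robot is still active, $m\leq M-1$, and so $E\leq t_1$. The other two bounds follow because all three terms of \eqref{E} are nonnegative. $\square$

\section{Proof of Theorem 1}

If no robot is active at $t=0$, there is nothing to prove. Otherwise, Assumptions 2 and 3 and Peano's theorem give an admissible solution. Take any such solution, continued to a maximal interval $[0,t^*)$ of admissibility. By Lemma 1, $t^*\leq t_1$. Since the speeds are bounded, the robots stay in a bounded set, and those still active have limiting positions at $t^*$.

\begin{enumerate}
\item[(i)] \emph{Distances between active robots stay bounded away from $2r_{\text s}$}. By Lemma 1, \eqref{small} and \eqref{contact},
\begin{equation*}
V_{\text m}(r_{ij})\leq U\leq St_1<V_{\text m}(2r_{\text s}),
\end{equation*}
and $V_{\text m}$ is continuous.

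\item[(ii)] \emph{Distances to the boundary stay bounded away from $r_{\text s}$}. For type (a), this follows from $V_{\text t}(\mathbf p_i)\leq St_1$. For type (b), note that the first two terms of \eqref{control} are bounded, because $V_{\text m}'$ is bounded on $[2r_{\text s},\infty)$. So there is $\delta>0$ such that $(\mathbf p_i-\mathbf q(\mathbf p_i))^{\text T}\mathbf u_i>0$ whenever $d(\mathbf p_i)<r_{\text s}+\delta$. At almost every such time, apply \eqref{touch} with $\varphi$ the distance to that fixed nearest point. It shows that $d(\mathbf p_i)$ has a positive derivative. Hence $d(\mathbf p_i)\geq\min\{d(\mathbf p_i(0)),r_{\text s}+\delta\}$.

\item[(iii)] \emph{All robots have arrived by $t^*$}. By (i) and (ii), the limiting positions are safe. Suppose that some robots are still active at $t^*$. They are behind the finishing line and, by Assumption 6, off the entrance. Their closed loop is therefore defined and continuous near their positions. Peano's theorem extends the solution admissibly beyond $t^*$, which contradicts maximality.
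\end{enumerate}

Thus the active robots are safe on $[0,t^*)$, and none is left from the time $t^*\leq t_1$ on. $\square$

\begin{thebibliography}{10}

\bibitem{Khatib}
O.~Khatib, ``Real-time obstacle avoidance for manipulators and mobile robots,'' \emph{The International Journal of Robotics Research}, vol.~5, no.~1, pp.~90--98, 1986.

\bibitem{Straight}
Q.~Quan, R.~Fu, M.~Li, D.~Wei, Y.~Gao, and K.-Y. Cai, ``Practical distributed control for VTOL UAVs to pass a virtual tube,'' arXiv:2101.07578, 2021.

\bibitem{QGB}
Q.~Quan, Y.~Gao, and C.~Bai, ``Distributed control for a robotic swarm to pass through a curve virtual tube,'' arXiv:2112.01006, 2021.

\bibitem{Quadrangle}
Y.~Gao, C.~Bai, and Q.~Quan, ``Distributed control for a multi-agent system to pass through a connected quadrangle virtual tube,'' arXiv:2207.06666, 2022.

\bibitem{Flow}
Y.~Zhang, S.~Lv, K.~Liu, Q.~Liang, Q.~Quan, and Z.~She, ``Navigating robot swarm through a virtual tube with flow-adaptive distribution control,'' arXiv:2501.11938, 2025.

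\bibitem{Transport}
R.~Liu, P.~Mao, X.~Le, S.~Gu, Y.~Chen, and Q.~Quan, ``Virtual-tube-based cooperative transport control for multi-UAV systems in constrained environments,'' arXiv:2602.05516, 2026.

\bibitem{Trapezoid}
Y.~Gao, C.~Bai, and Q.~Quan, ``Distributed control within a trapezoid virtual tube containing obstacles for robotic swarms subject to speed constraints,'' arXiv:2212.12640.

\bibitem{MN}
F.~Mazenc and D.~Ne\v{s}i\'{c}, ``Strong Lyapunov functions for systems satisfying the conditions of La Salle,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~6, pp.~1026--1030, 2004.

\bibitem{MM}
M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict Lyapunov Functions}. London: Springer, 2009.

\bibitem{Hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. Philadelphia: SIAM, 2002.

\end{thebibliography}

\end{document}
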